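# A Tight Lower Bound on the Exact Relaxation Order for Binary Polynomials of Bounded Integer Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sakaue, Takeda, Kim and Ito proved that Lasserre's semidefinite (SDP) relaxation of order $\lceil (n+d-1)/2\rceil$ is exact for polynomial optimization problems (POPs) of degree $d$ on $\{-1,1\}^n$. We determine how far this order can be lowered when the degree is unrestricted, but the coefficients are integers whose absolute values sum to at most $W$. For $(\log_2 n)^4\le W\le 2^n$, the worst-case exact order is $n/2+\Theta(\sqrt{n\log W})$.

Our lower bound applies to every truncation of the moment matrix. If a fraction $\beta>0$ of the rows and columns is deleted, exactness fails for some integer polynomial with $W=O(\beta^{-1}\log^3 n)$. Conversely, the relaxation is exact whenever $(1+\kappa)m\beta\le1$. Here $m$ counts the monomials, including the constant, and $\kappa$ is the range of the objective divided by the gap between its two smallest values. For every support containing the constant and linear monomials, we also find the best order that chordal covers can certify. It can be about $3n/4$ for a support of $n+2$ monomials.

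**Keywords.** Binary polynomial optimization, Lasserre's hierarchy, truncated moment matrix, sparse polynomial, covering radius, chordal graph.

**AMS Classification.** 90C22, 90C26, 94B75.

## 1 Introduction

This paper studies exact relaxations of the binary polynomial optimization problem (POP)

$$
\text{minimize}\quad f(x)=\sum_{S\subseteq\{1,\dots,n\}}c_S\prod_{i\in S}x_i\qquad\text{subject to}\quad x\in\{-1,1\}^n. \tag{1}
$$

Our interest is in objectives with few monomials, each of which may be long. They arise when one maximizes the number of satisfied equations in a linear system over $\mathbb F_2$, as in the nearest codeword problem. Each equation contributes one monomial, whose degree may be as large as $n$. We call $\sum_S|c_S|$ the *weight* of $f$.

Lasserre [10] showed that his semidefinite (SDP) relaxation of order $n$ solves (1) exactly. For quadratic forms, Laurent [11] showed that order $\lceil n/2\rceil$ can be necessary (see also Grigoriev [6]), and Fawzi, Saunderson and Parrilo [5] showed that it suffices. Sakaue, Takeda, Kim and Ito [12] extended the chordal covers of [5] to degree $d$ and obtained the order $\lceil(n+d-1)/2\rceil$. Kurpisz, Leppänen and Mastrolilli [9] proved this tight for even $d$ and odd $n$. Their instances have $m=2^{\Omega(d)}$ monomials, so the order they require exceeds $n/2$ by only $O(\log m)$. Approximate certificates were analyzed by Slot and Laurent [14] for fixed degree, and by Yang, Ye and Zhi [16] without a degree restriction. For an objective of degree $n$ with polynomially many coefficients $\pm1$, these works leave the worst-case exact order anywhere between about $n/2$ and $n$.

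We prove that the worst-case exact order of integer polynomials of weight at most $W$ and unrestricted degree is

$$
n/2+\Theta\big(\sqrt{n\log W}\big)\qquad\text{for }(\log_2n)^4\le W\le2^n .
$$

In particular, polylogarithmically many monomials can force the order above $n/2+\sqrt n$, while integer polynomials of polynomial weight never need more than $n/2+O(\sqrt{n\log n})$.

The lower bound cannot be avoided by indexing the moment matrix with other monomials. For any truncation that deletes a fraction $\beta>0$ of the rows and columns, we construct an integer polynomial of weight $O(\beta^{-1}\log^3n)$ that is not solved exactly (Theorem 3.5). The converse (Theorem 4.1) allows real coefficients, but depends on a condition number $\kappa$ defined below. Our examples have $\kappa=O(\log^2n)$, and for such problems the two theorems determine the critical number of monomials up to a polylogarithmic factor.

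The examples are products of two factors. The first has all-one coefficients on a linear code, and it makes almost every row of the moment matrix useless for a certificate. The second cannot be written as a sum of sparse squares. The code is chosen by the greedy doubling argument familiar from covering codes [2]. The second factor composes the polynomial of [6, 11] with the selector that Krause and Pudlák [7] used to turn degree bounds into sparsity bounds. Gadgets serve a related purpose in Sokolov's lower bounds [15] for sum-of-squares refutations. The converse uses the kernel behind van Dam's oracle interrogation [3], and its diagonal dominance step resembles the coherence argument of [13].

Finally, we determine the limit of the method of [5, 12]. For a support that contains the constant and linear monomials and has covering radius $R$, the best order certified by a chordal cover is exactly $n-\lceil R/2\rceil$. This is also the true worst-case order for matrix-valued polynomials with that support (Theorem 5.1).

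### 1.1 Notation and symbols

- $[n]:=\{1,\dots,n\}$ and $\mathcal S^d:=\{S\subseteq[n]:|S|\le d\}$.
- $2^{[n]}$ is a vector space over $\mathbb F_2$ under the symmetric difference $\triangle$. For families of sets, $\triangle$ is applied elementwise.
- $x^S:=\prod_{i\in S}x_i$. Polynomials are multilinear and are identified with functions on the cube. The *support* of $f$ is $\operatorname{supp}f:=\{S:c_S\ne0\}$.
- $m(f):=|\operatorname{supp}f\cup\{\emptyset\}|$ and $\|f\|_1:=\sum_S|c_S|$.
- For nonconstant $f$, let $f_{\min}$, $f_2$ and $f_{\max}$ be the smallest, second smallest and largest of its distinct values. Then $\kappa(f):=(f_{\max}-f_{\min})/(f_2-f_{\min})$.
- $\mathbb E$ denotes the uniform average.

If $f$ has integer coefficients, any two of its values differ by an even integer of absolute value at most $2\|f\|_1$. For nonconstant $f$, this gives

$$
\kappa(f)\le\|f\|_1,\qquad m(f)\le\|f\|_1+1. \tag{2}
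$$

### 1.2 An illustrative example

We will test our bounds on the objective

$$
(1+x_1x_2x_4)(1+x_2x_3x_5)(1+x_3x_4x_6)(1+x_4x_5x_7) \tag{3}
$$

on $\{-1,1\}^7$. Its expansion has 16 monomials with coefficient one, indexed by the words of the Hamming code of length 7. Its values are $0$ and $16$, so $\kappa=1$. The degree is 7, and the bound of [12] is therefore the full order 7. We will see that the least exact order is 6.

### 1.3 Organization

Section 2 collects the definitions and known results we need. Section 3 constructs the hard instances. Section 4 proves the converse and derives the worst-case orders. Section 5 treats chordal covers, and Section 6 states what remains open.

## 2 Preliminaries

### 2.1 Truncated moment matrices and sums of squares

Let $\mathcal T\subseteq2^{[n]}$ be nonempty. For $y\in\mathbb R^{2^{[n]}}$, the truncated moment matrix is $M_{\mathcal T}(y):=(y_{S\triangle T})_{S,T\in\mathcal T}$. It defines the following relaxation of (1):

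$$
\text{minimize}\quad L_y(f):=\sum_Sc_Sy_S\qquad\text{subject to}\quad y_\emptyset=1,\quad M_{\mathcal T}(y)\succeq0. \tag{4}
$$

The choice $\mathcal T=\mathcal S^\omega$ gives Lasserre's relaxation of order $\omega$.

**Definition 2.1.** *The set $\mathcal T$ is exact for $f$ if the optimal value of (4) is $f_{\min}$. The least $\omega$ such that $\mathcal S^\omega$ is exact for $f$ is denoted by $\omega(f)$. The deleted fraction of $\mathcal T$ is $\beta(\mathcal T):=1-|\mathcal T|/2^n$.*

The matrix inequality in (4) says that $L_y(g^2)\ge0$ for all $g$ supported in $\mathcal T$. Setting $y_S=0$ for all $S\neq\emptyset$ makes $M_{\mathcal T}(y)$ the identity, so (4) is strictly feasible. Whenever its value is finite, the dual SDP therefore attains the same value. This gives a standard criterion.

**Proposition 2.2.** *The set $\mathcal T$ is exact for $f$ if and only if $f-f_{\min}$ is a sum of squares of polynomials supported in $\mathcal T$.*

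### 2.2 The covering radius

**Definition 2.3.** *The covering radius of a nonempty family $\mathcal S\subseteq2^{[n]}$ is*
$$R(\mathcal S):=\max_{A\subseteq[n]}\ \min_{S\in\mathcal S}|A\triangle S|.$$

**Example 2.4.** We have $R(\mathcal S^d)=n-d$. The family of sets of even size has covering radius 1. So does the support of (3), since the Hamming code is perfect.

### 2.3 The functional of Grigoriev and Laurent

The following result is due to Grigoriev [6] and Laurent [11]. See also Kunisky and Moore [8].

**Theorem 2.5.** *Let $t\ge3$ be odd. There is a linear functional $\Lambda$ on the polynomials in $w\in\{-1,1\}^t$ such that*
$$\Lambda(1)=1,\qquad\Lambda\big((w_1+\dots+w_t)^2\big)=0,\qquad\Lambda(g^2)\ge0\quad\text{if }\deg g\le(t-1)/2.$$

These conditions do not involve $\Lambda(w^{[t]})$, which we set to zero. Every other monomial is a product of two monomials of degree at most $(t-1)/2$. Applying $\Lambda$ to the squares of their sum and difference shows that $|\Lambda(w^J)|\le1$ for all $J\subseteq[t]$.

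## 3 A lower bound for every truncation of the moment matrix

Throughout this section, $\mathcal T$ is nonempty and $\beta:=\beta(\mathcal T)>0$.

### 3.1 Polynomials with all-one coefficients on a subspace

For a subspace $\mathcal C\ne\{\emptyset\}$ of $2^{[n]}$, define

$$
f_{\mathcal C}(x):=\sum_{C\in\mathcal C}x^C,\qquad H_{\mathcal C}:=\{x:x^C=1\text{ for all }C\in\mathcal C\},\qquad \mathcal T_{\mathcal C}:=\{S:S\triangle\mathcal C\subseteq\mathcal T\}.
$$

The polynomial $f_{\mathcal C}$ equals $|\mathcal C|$ on $H_{\mathcal C}$ and zero elsewhere. Its minimum is $0$, and $\kappa(f_{\mathcal C})=1$. The family $\mathcal T_{\mathcal C}$ is the union of the cosets of $\mathcal C$ that lie in $\mathcal T$.

If $g$ vanishes outside $H_{\mathcal C}$, then $x^Cg=g$ for every $C\in\mathcal C$. Comparing coefficients gives the following fact.

(∗) *If $g$ is supported in $\mathcal T$ and vanishes outside $H_{\mathcal C}$, then its coefficients are constant on each coset of $\mathcal C$, and $\operatorname{supp}g\subseteq\mathcal T_{\mathcal C}$.*

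Every square in a representation of $f_{\mathcal C}$ vanishes outside $H_{\mathcal C}$. By (∗) and Proposition 2.2, exactness for $f_{\mathcal C}$ forces $\mathcal T_{\mathcal C}$ to be nonempty. Conversely, any $S\in\mathcal T_{\mathcal C}$ gives the certificate $f_{\mathcal C}=|\mathcal C|^{-1}(x^Sf_{\mathcal C})^2$.

The coset $S\triangle\mathcal C$ lies in $\mathcal S^\omega$ exactly when $[n]\triangle S$ has distance at least $n-\omega$ from every member of $\mathcal C$. We have thus proved the following.

**Proposition 3.1.** *Let $\mathcal C\neq\{\emptyset\}$ be a subspace. Then $\mathcal T$ is exact for $f_{\mathcal C}$ if and only if $\mathcal T_{\mathcal C}$ is nonempty. In particular, $\omega(f_{\mathcal C})=n-R(\mathcal C)$.*

For $n=8$, the whole space gives order 8 and the sets of even size give order 7. These are the values observed numerically in the last columns of Tables 2 and 4 of [12].

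### 3.2 Constructing a subspace

Let $\mathcal V$ be a proper subspace of $2^{[n]}$, and let $\psi\ge0$ be a function on $2^{[n]}$ that is constant on the cosets of $\mathcal V$. Consider the quantity $\mathbb E_S[\psi(S)\psi(S\triangle A)]$. Its average over all $A$ is $(\mathbb E\psi)^2$. For $A\in\mathcal V$ it equals $\mathbb E\psi^2\ge(\mathbb E\psi)^2$. Hence some $A\notin\mathcal V$ satisfies

$$
\mathbb E_S[\psi(S)\psi(S\triangle A)]\le(\mathbb E\psi)^2. \tag{5}
$$

Now let $\varphi\ge0$ be constant on the cosets of a subspace $\mathcal C$, and start from $\mathcal U=\{\emptyset\}$. Apply (5) with $\mathcal V=\mathcal C\triangle\mathcal U$ and $\psi(S)=\prod_{U\in\mathcal U}\varphi(S\triangle U)$, and then replace $\mathcal U$ by the span of $\mathcal U$ and $A$. Each step doubles $|\mathcal U|$ and keeps $\mathcal U\cap\mathcal C=\{\emptyset\}$. The new value of $\mathbb E\psi$ is at most the square of the old one. After $k$ steps we obtain the next lemma.

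**Lemma 3.2.** *Let $\varphi\ge0$ be constant on the cosets of a subspace $\mathcal C$, possibly $\mathcal C=\{\emptyset\}$, and suppose $2^k|\mathcal C|\le2^n$. There is a $k$-dimensional subspace $\mathcal U$ with $\mathcal U\cap\mathcal C=\{\emptyset\}$ and*
$$\mathbb E_S\prod_{U\in\mathcal U}\varphi(S\triangle U)\le(\mathbb E\varphi)^{2^k}.$$

It follows that for every $\lambda\ge2$ there is a subspace $\mathcal C\neq\{\emptyset\}$ such that

$$
|\mathcal C|\le2\lambda/\beta\qquad\text{and}\qquad|\mathcal T_{\mathcal C}|\le e^{-\lambda}2^n. \tag{6}
$$

Indeed, if $\lambda/\beta>2^n$, take the whole space, for which $\mathcal T_{\mathcal C}$ is empty. Otherwise, let $2^k$ be the least power of two that is at least $\lambda/\beta$. Apply Lemma 3.2 to the indicator function of $\mathcal T$ and the zero subspace, and call the resulting subspace $\mathcal C$. Then $|\mathcal T_{\mathcal C}|/2^n\le(1-\beta)^{2^k}\le e^{-\lambda}$.

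Taking $\lambda=n$ makes $\mathcal T_{\mathcal C}$ empty, which gives a first lower bound.

**Corollary 3.3.** *Let $n\ge2$. There is a polynomial with at most $2n/\beta$ monomials, all with coefficient one, for which $\mathcal T$ is not exact.*

This says little about polynomials with fewer than $n$ monomials. To reach them, we will stop at $\lambda=O(\log n)$ and handle the surviving cosets with a second factor.

### 3.3 A polynomial that is not a sum of sparse squares

Let $t\ge3$ be odd, and let $z=(a,u,v)$ with $a,u,v\in\{-1,1\}^t$. Put

$$
w_j:=\tfrac12(u_j+v_j+a_ju_j-a_jv_j).
$$

Thus $a_j=1$ *selects* $w_j=u_j$, and $a_j=-1$ selects $w_j=v_j$. Let $w_j'$ be the variable that is not selected. Define

$$
F(z):=2\big((w_1+\dots+w_t)^2-1\big)=2(t-1)+\sum_{i<j}(2w_i)(2w_j). \tag{7}
$$

The values of $F$ are $2(\ell^2-1)$ for $\ell=1,3,\dots,t$. Its coefficients are integers, and

$$
F_{\min}=0,\qquad\kappa(F)=\frac{t^2-1}8,\qquad\mathbb EF=2(t-1),\qquad\|F\|_1=(t-1)(8t+2)<8t^2 .
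$$

For fixed $a$, define a linear functional by $\Lambda_a(P):=\Lambda\big(\mathbb E_{w'}P(a,u,v)\big)$. It averages over the unselected variables and applies the functional of Theorem 2.5 to the selected ones. Then $\Lambda_a(F)=-2$ for every $a$.

Let $G(z)$ have at most $N$ monomials. We bound $\mathbb E_a\Lambda_a(G^2)$ from below. Since $\Lambda_a$ has absolute value at most one on every monomial, the Cauchy–Schwarz inequality and Parseval's identity give

$$
|\Lambda_a(G^2)|\le\|G\|_1^2\le N\,\mathbb EG^2\qquad\text{for every }a. \tag{8}
$$

Delete the $a$-variables from each monomial of $G$, and let $\mathcal B$ be the resulting family of at most $N$ sets of $(u,v)$-variables. This family does not depend on $a$. Call $a$ *bad* if there are $B,B'\in\mathcal B$ such that $B\triangle B'$ has at least $(t+1)/2$ elements, all of them selected. A fixed set of $s$ variables is entirely selected with probability either $0$ or $2^{-s}$. Hence

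$$
\Pr[a\text{ is bad}]\le\binom N22^{-(t+1)/2}\le N^22^{-(t+3)/2}. \tag{9}
$$

Suppose that $a$ is not bad, and write $G(a,u,v)=\sum_J(w')^JG_J(w)$. Then $\mathbb E_{w'}G^2=\sum_JG_J^2$. Any two monomials of the same $G_J$ come from members of $\mathcal B$ that differ only in selected variables, so they differ in at most $(t-1)/2$ variables. Multiplying a nonzero $G_J$ by one of its monomials therefore gives a polynomial of degree at most $(t-1)/2$ with the same square. Thus $\Lambda_a(G^2)\ge0$.

Combining this with (8) and (9), we get

$$
\mathbb E_a\Lambda_a(G^2)\ge-N^32^{-(t+3)/2}\,\mathbb EG^2 .
$$

If $F$ is a sum of such squares, adding these inequalities yields $-2\ge-N^32^{-(t+3)/2}\cdot2(t-1)$. This proves the following lemma, in which neither the number of squares nor the union of their supports is restricted.

**Lemma 3.4.** *If the polynomial (7) is a sum of squares of polynomials with at most $N$ monomials each, then $2^{(t+3)/2}\le N^3(t-1)$.*

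### 3.4 Combining the two factors

From now on, let $n\ge16$ and let

$$
t:=\text{the least odd integer that is at least }8\log_2n. \tag{10}
$$

Then $t-1<8\log_2n+1\le2n+1<2\sqrt2\,n$. Hence $2^{(t+3)/2}\ge2\sqrt2\,n^4>n^3(t-1)$. By Lemma 3.4, $F$ is not a sum of squares of polynomials with at most $n$ monomials each.

Choose $\mathcal C$ as in (6) with $\lambda=3t$. Thus $|\mathcal C|\le6t/\beta$ and $p:=|\mathcal T_{\mathcal C}|/2^n\le e^{-3t}$. If $\mathcal T_{\mathcal C}$ is empty, we take $f=f_{\mathcal C}$, for which $\mathcal T$ is not exact by Proposition 3.1.

Assume that $\mathcal T_{\mathcal C}$ is nonempty. It contains a coset of $\mathcal C$, so $|\mathcal C|\le p2^n\le2^{n-3t}$. We may therefore apply Lemma 3.2 with $k=3t$ to the function $\varphi$ that equals 2 on $\mathcal T_{\mathcal C}$ and 1 elsewhere. For the resulting subspace $\mathcal U$, put

$$
N(S):=|\{U\in\mathcal U:S\triangle U\in\mathcal T_{\mathcal C}\}|.
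$$

The lemma gives

$$
\mathbb E_S\,2^{N(S)}\le(1+p)^{2^{3t}}\le\exp\big((2/e)^{3t}\big)<2 .
$$

Each of the $2^n$ terms in this average is less than $2^{n+1}$. Consequently,

$$
N(S)\le n\qquad\text{for every }S\subseteq[n]. \tag{11}
$$

Let $U_1,\dots,U_{3t}$ be a basis of $\mathcal U$, and define

$$
z(x):=(x^{U_1},\dots,x^{U_{3t}}),\qquad f(x):=f_{\mathcal C}(x)\,F(z(x)).
$$

The sets $U_i$ together with a basis of $\mathcal C$ are linearly independent, so $z$ maps $H_{\mathcal C}$ onto $\{-1,1\}^{3t}$. It follows that $f_{\min}=0$ and $\kappa(f)=\kappa(F)$. Moreover, $f$ has integer coefficients, a nonzero constant term, and weight $|\mathcal C|\,\|F\|_1\le48t^3/\beta$. Its support lies in the subspace $\mathcal V:=\mathcal C\triangle\mathcal U$.

Suppose that $\mathcal T$ were exact for $f$, so that $f=\sum_ig_i^2$ with each $g_i$ supported in $\mathcal T$. Each $g_i$ vanishes outside $H_{\mathcal C}$, and (∗) applies to it.

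Split each $g_i$ into pieces according to the cosets of $\mathcal V$. The square of a piece is supported in $\mathcal V$, whereas the product of pieces from different cosets is supported outside $\mathcal V$. Keeping only the monomials in $\mathcal V$, we find that $f$ is the sum of the squares of all the pieces.

By (∗), a piece supported in $S\triangle\mathcal V$ has the form

$$
x^Sf_{\mathcal C}(x)\,G(z(x)),
$$

where $G$ has at most $N(S)$ monomials. By (11), this number is at most $n$. Restricting to $H_{\mathcal C}$ gives $F=|\mathcal C|\sum G^2$ on all of $\{-1,1\}^{3t}$, with one term for each piece. This contradicts the choice of $t$, and our lower bound follows.

**Theorem 3.5.** *Let $n\ge16$, and let $t$ be given by (10). For every nonempty $\mathcal T\subsetneq2^{[n]}$, there is a nonconstant polynomial $f$ with integer coefficients such that*
$$
m(f)\le\|f\|_1\le\frac{48t^3}{\beta(\mathcal T)},\qquad\kappa(f)\le\frac{t^2}8,
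$$
*and $\mathcal T$ is not exact for $f$.*

## 4 Tightness of the lower bound

### 4.1 A sufficient condition for exactness

Let $f$ be a nonconstant polynomial with real coefficients. Write $m=m(f)$, $\kappa=\kappa(f)$ and $\beta=\beta(\mathcal T)$, and assume $(1+\kappa)m\beta\le1$. After shifting and scaling, we may assume that $f_{\min}=0$ and that all nonzero values of $f$ lie in $[1,\kappa]$. This does not change the family $\mathcal S:=\operatorname{supp}f\cup\{\emptyset\}$.

Put $\mathcal A:=\{A:A\triangle\mathcal S\subseteq\mathcal T\}$. By the union bound,

$$
\delta:=1-\frac{|\mathcal A|}{2^n}\le m\beta\le\frac1{1+\kappa}. \tag{12}
$$

For $x,\xi\in\{-1,1\}^n$, define

$$
K(x,\xi):=\frac1{2^n|\mathcal A|}\Big(\sum_{A\in\mathcal A}x^A\xi^A\Big)^2 .
$$

This kernel is nonnegative and satisfies $K(x,x)=1-\delta$. Parseval's identity gives $\sum_\xi K(x,\xi)=1$.

Let $y$ be feasible for (4). Setting $\mu(x):=2^{-n}\sum_Sy_Sx^S$, we have $L_y(g)=\sum_x\mu(x)g(x)$ for every $g$. Put $\nu(x):=f(x)^2\mu(x)$. For each $\xi$, the polynomial $f(x)\sum_{A\in\mathcal A}x^A\xi^A$ is supported in $\mathcal T$. Applying $L_y$ to its square gives

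$$
\sum_xK(x,\xi)\,\nu(x)\ge0. \tag{13}
$$

Let $X:=\{x:\nu(x)<0\}$, and put $\nu_-:=\sum_{x\in X}|\nu(x)|$ and $\nu_+:=\sum_{x\notin X}\nu(x)$. The sum $\sum_{\xi\in X}K(x,\xi)$ is at least $1-\delta$ when $x\in X$, and at most $\delta$ otherwise. Summing (13) over $\xi\in X$ thus gives $(1-\delta)\nu_-\le\delta\nu_+$. By (12), $\nu_-\le\nu_+/\kappa$.

Since $\nu$ vanishes wherever $f$ does, we conclude that

$$
L_y(f)=\sum_{x:\,f(x)>0}\frac{\nu(x)}{f(x)}\ge\frac{\nu_+}\kappa-\nu_-\ge0 .
$$

The moment vector of a minimizer of $f$ is feasible and attains the value 0. This establishes the converse to Theorem 3.5.

**Theorem 4.1.** *Let $f$ be a nonconstant polynomial with real coefficients and of any degree. If $(1+\kappa(f))\,m(f)\,\beta(\mathcal T)\le1$, then $\mathcal T$ is exact for $f$.*

### 4.2 Computing the worst-case relaxation order

We now specialize to $\mathcal T=\mathcal S^\omega$. For $M>0$, let $\Psi(n,M)$ be the least integer $\omega\ge0$ such that

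$$
\beta(\mathcal S^\omega)=2^{-n}\sum_{j>\omega}\binom nj\le\frac1M .
$$

Hoeffding's inequality gives $\Psi(n,M)\le\lceil n/2+\sqrt{(n\ln M)/2}\,\rceil$ for $M\ge1$. Let $h:[0,1/2]\to[0,1]$ be the binary entropy function. As $n,M\to\infty$, the moderate and large deviation estimates for the binomial distribution [4, Theorems 3.7.1 and 2.2.3] give

$$
\Psi(n,M)=\begin{cases}\dfrac n2+(1+o(1))\sqrt{\dfrac{n\ln M}2}&\text{if }\log M=o(n),\\[3mm]\big(1-h^{-1}(1-\gamma)+o(1)\big)\,n&\text{if }(\log_2M)/n\to\gamma\in(0,1].\end{cases} \tag{14}
$$

The inequality $1-h(1/2-s)\le4s^2$ shows that $1-h^{-1}(1-\gamma)\ge(1+\sqrt\gamma)/2$. Passing to subsequences on which $(\log_2M)/n$ converges, we obtain from (14) that

$$
\Psi(n,M)\ge n/2+\big(\tfrac12-o(1)\big)\sqrt{n\log_2M}\qquad\text{if }M\to\infty\text{ and }M\le2^n. \tag{15}
$$

Let $\omega_{\rm int}(n,W)$ be the maximum of $\omega(f)$ over polynomials with integer coefficients and $\|f\|_1\le W$. Let $\omega_{\rm real}(n,m,\kappa)$ be the maximum over nonconstant real polynomials with $m(f)\le m$ and $\kappa(f)\le\kappa$.

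If $\omega<\Psi(n,W/(48t^3))$, then $48t^3/\beta(\mathcal S^\omega)<W$. Theorem 3.5 then supplies an instance of weight less than $W$ that is not solved at order $\omega$. Together with Theorem 4.1 and (2), this gives

$$
\Psi\Big(n,\frac W{48t^3}\Big)\le\omega_{\rm int}(n,W)\le\Psi\big(n,(W+1)^2\big). \tag{16}
$$

For $\kappa\ge t^2/8$, the same reasoning gives

$$
\Psi\Big(n,\frac m{48t^3}\Big)\le\omega_{\rm real}(n,m,\kappa)\le\Psi\big(n,(1+\kappa)m\big). \tag{17}
$$

If $W\ge(\log_2n)^4$ and $n$ is large, then $W/(48t^3)\ge W^{1/5}$, so (15) and Hoeffding's bound control the two sides of (16). If $\log m/\log\log n\to\infty$ and $\kappa=m^{o(1)}$, both second arguments of $\Psi$ in (17) are $m^{1+o(1)}$, and (14) applies. We arrive at the worst-case orders.

**Theorem 4.2.** *Let $n\to\infty$, with no restriction on the degree.*

(i) *If $(\log_2n)^4\le W\le2^n$, then $\omega_{\rm int}(n,W)=n/2+\Theta(\sqrt{n\log W})$, with absolute implied constants.*

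(ii) *Suppose that $m\le2^n$, $\log m/\log\log n\to\infty$ and $t^2/8\le\kappa\le m^{o(1)}$, where $t$ is given by (10). Then*
$$
\omega_{\rm real}(n,m,\kappa)=\begin{cases}\dfrac n2+(1+o(1))\sqrt{\dfrac{n\ln m}2}&\text{if }\log m=o(n),\\[3mm]\big(1-h^{-1}(1-\gamma)+o(1)\big)\,n&\text{if }(\log_2m)/n\to\gamma\in(0,1].\end{cases}
$$

For $W\ge n^2$, Corollary 3.3 can replace Theorem 3.5 in the proof of (i). In that range, (i) also holds for polynomials whose nonzero coefficients are all equal to one.

**Remark 4.3.** The factor $48t^3$ in Theorem 3.5 cannot be replaced by $o(\log n)$. To see this, let $f$ have $k$ nonconstant monomials. Partition the variables into at most $2^k$ classes according to which monomials contain them, and let $A$ contain half of each class, rounded down.

The function $g=\sqrt{f-f_{\min}}$ depends only on these $k$ monomials, so every set in its support is a union of classes. Hence $x^Ag$ has degree at most $n/2+2^{k-1}$, and its square is $f-f_{\min}$. All polynomials with $k\le\frac13\log_2n$ are therefore solved at an order $n/2+o(\sqrt n)$, where the deleted fraction tends to $1/2$.

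### 4.3 Illustrating the bounds for example (3)

The support of (3) is a subspace of covering radius 1, so Proposition 3.1 gives the exact order 6. Theorem 4.1 certifies the same order: at $\omega=6$ we have $\beta=1/128$ and $(1+\kappa)m\beta=1/4$.

At $\omega=5$, the eight sets of size at least 6 are deleted, one from each coset of the Hamming code. Here $(1+\kappa)m\beta=2$ and the relaxation is not exact. Thus the constant 1 on the right-hand side of the condition in Theorem 4.1 cannot be raised to 2.

## 5 The limit of chordal covers

Let $\mathcal S\subseteq2^{[n]}$ contain $\emptyset$. We use the terminology of [5, 12]. The graph $\mathrm{Cay}(\mathcal S)$ joins distinct $S,T\in2^{[n]}$ when $S\triangle T\in\mathcal S$. A *chordal cover* is a chordal supergraph on the same vertices. It has *Fourier support* $\mathcal T$ if each of its maximal cliques has a translate inside $\mathcal T$.

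Fix $0\le\omega<n$ and put $\rho:=n-\omega-1$. The condition $\omega\ge n-\lceil R(\mathcal S)/2\rceil$ is equivalent to $2\rho<R(\mathcal S)$.

### 5.1 Constructing a cover with two cliques

Suppose $2\rho<R(\mathcal S)$, and choose $A$ at distance more than $2\rho$ from every member of $\mathcal S$. The balls $\mathcal S^\rho$ and $A\triangle\mathcal S^\rho$ are disjoint, and no edge of $\mathrm{Cay}(\mathcal S)$ joins them.

Remove all edges between these two balls from the complete graph on $2^{[n]}$. The result contains $\mathrm{Cay}(\mathcal S)$. It is chordal, because it consists of two cliques pasted along their intersection. Its maximal cliques are the complements of the two balls, and both are translates of $\mathcal S^\omega$.

### 5.2 Passing to matrix-valued polynomials

Suppose that $\mathrm{Cay}(\mathcal S)$ has a chordal cover $\Gamma$ with Fourier support $\mathcal S^\omega$. Let $P(x)=\sum_{S\in\mathcal S}P_Sx^S$ be a symmetric $N\times N$ matrix polynomial that is positive semidefinite on the cube. Set $P_S=0$ for $S\notin\mathcal S$. With $b(x):=(x^S)_{S\subseteq[n]}$, the block matrix

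$$
Q:=(P_{S\triangle T})_{S,T}=\mathbb E_x\big[b(x)b(x)^\top\otimes P(x)\big]
$$

is positive semidefinite and satisfies $(b(x)\otimes I)^\top Q\,(b(x)\otimes I)=2^nP(x)$.

Replacing each vertex of $\Gamma$ by $N$ mutually adjacent copies gives a chordal graph containing the sparsity pattern of $Q$. A positive semidefinite matrix whose pattern lies in a chordal graph is a sum of positive semidefinite matrices, each supported on a maximal clique [1]. Hence $P=\sum_ig_ig_i^\top$, where each vector polynomial $g_i$ is supported on a maximal clique of $\Gamma$. As in [5], multiplying $g_i$ by a suitable monomial lowers its degree to at most $\omega$ without changing $g_ig_i^\top$.

### 5.3 Constructing a hard matrix-valued polynomial

Now suppose that $\mathcal S^1\subseteq\mathcal S$ and $R(\mathcal S)\le2\rho$. Let $N=|\mathcal S^\rho|$, let $e_B$ for $B\in\mathcal S^\rho$ be the unit vectors of $\mathbb R^N$, and put $q(x):=(x^B)_{B\in\mathcal S^\rho}$. The matrix

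$$
D(x):=\sum_{B\in\mathcal S^\rho}\ \sum_{i\in B}(e_B-x_ie_{B\setminus\{i\}})(e_B-x_ie_{B\setminus\{i\}})^\top
$$

is positive semidefinite, and its kernel is spanned by $q(x)$. It is supported in $\mathcal S^1$ because $x_i^2=1$.

Since $R(\mathcal S)\le2\rho$, every $U\subseteq[n]$ can be written as $S_U\triangle B_U\triangle B'_U$ with $S_U\in\mathcal S$ and $B_U,B'_U\in\mathcal S^\rho$. Put

$$
E(x):=\frac12\sum_{U\subseteq[n]}x^{S_U}\big(e_{B_U}e_{B'_U}^\top+e_{B'_U}e_{B_U}^\top\big).
$$

Then $q^\top Eq=\sum_Ux^U=f_{2^{[n]}}\ge0$.

For $\varepsilon>0$, the matrix $E(x)+\varepsilon I$ is positive definite on the kernel of $D(x)$. Since the cube is finite, there is a $\tau>0$ such that $P_\varepsilon:=\tau D+E+\varepsilon I$ is positive semidefinite at every point. Its support lies in $\mathcal S$.

If $P_\varepsilon=\sum_ig_ig_i^\top$ with $\deg g_i\le\omega$, then

$$
f_{2^{[n]}}+\varepsilon N=q^\top P_\varepsilon q=\sum_i(q^\top g_i)^2,\qquad\deg(q^\top g_i)\le\rho+\omega=n-1 .
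$$

If this held for every $\varepsilon>0$, order $n-1$ would be exact for $f_{2^{[n]}}$, contrary to Proposition 3.1. So some $P_\varepsilon$ has no such representation. The three subsections together prove the following equivalence.

**Theorem 5.1.** *Let $\mathcal S^1\subseteq\mathcal S\subseteq2^{[n]}$ and $0\le\omega<n$. The following are equivalent.*

(a) $\omega\ge n-\lceil R(\mathcal S)/2\rceil$.

(b) *$\mathrm{Cay}(\mathcal S)$ has a chordal cover with Fourier support $\mathcal S^\omega$.*

(c) *Every symmetric matrix polynomial, of any size, that is supported in $\mathcal S$ and positive semidefinite on the cube equals $\sum_ig_ig_i^\top$ with $\deg g_i\le\omega$.*

*The implications* (a)⇒(b)⇒(c) *require only $\emptyset\in\mathcal S$.*

**Example 5.2.** For $\mathcal S=\mathcal S^d$, condition (a) is the bound $\lceil(n+d-1)/2\rceil$ of [12]. For $\mathcal S=\mathcal S^1\cup\{[n]\}$ with $n\ge2$, the covering radius is $\lfloor(n-1)/2\rfloor$, so no chordal cover certifies an order below $(3n-1)/4$. Yet by Theorem 4.2, scalar objectives on this support with polynomially bounded integer coefficients are solved at order $n/2+O(\sqrt{n\log n})$. The upper bounds of Section 4 therefore cannot be obtained from a chordal cover.

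## 6 Concluding remarks

For integer objectives of weight at most $W$ and unrestricted degree, with $(\log_2n)^4\le W\le2^n$, the exact order can be lowered to $n/2+O(\sqrt{n\log W})$ and, up to the implied constant, no further. The obstruction depends only on how many rows of the moment matrix are deleted, not on which ones.

Three questions remain open.

First, we do not know whether $\kappa$ can be removed from Theorem 4.1. By Hoeffding's inequality, a support with $m$ members has covering radius at least $n/2-\sqrt{(n\ln m)/2}$. Theorem 5.1 thus gives
$$\omega(f)\le\frac{3n}4+\sqrt{\frac{n\ln m(f)}8}$$
for arbitrary real coefficients. For polynomially many monomials and unbounded $\kappa$, the leading constant of the worst-case order lies between $1/2$ and $3/4$. Example 5.2 shows that an argument lowering $3/4$ must fail for matrix-valued polynomials.

Second, when $\log\log n\ll\log W\ll n$, the two sides of (16) leave a factor $\sqrt2$ in the term beyond $n/2$.

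Third, our construction does not control the degree. We have not determined the worst-case order when both the degree and the weight are prescribed.
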